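# The Limits of Horizon-Free Variance Adaptation in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-homogeneous linear MDPs with horizon $H$, dimension $d$ and total reward at most one. In tabular and linear mixture MDPs, the regret over $K$ episodes scales with the square root of the total variance $\mathrm{Var}_K$ and only logarithmically with $H$. Whether linear MDPs admit such a guarantee was open. We show that they do not: every algorithm can be forced to suffer regret $\Omega(d\sqrt{H\,\mathrm{Var}_K})$, the rate known for time-inhomogeneous transitions. We also give the first horizon-free bound for linear MDPs that improves with the variance, namely $\mathrm{poly}(d)\,\tilde O((K\,\mathrm{Var}_K)^{1/4}+K^{1/3})$. With $v=\mathrm{Var}_K/K$, its leading term is $v^{1/4}\sqrt K$. No horizon-free algorithm can raise this exponent above $1/3$, and with rewards of both signs no positive exponent is possible.

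## 1 Introduction

Consider a controller that runs a machine through a shift of many thousands of steps. The state of the machine is noisy, but a competent controller compensates, so the output of a whole shift is nearly deterministic. One would hope that the cost of learning such a controller reflects the small variance of the output and does not grow with the number of steps.

This hope is justified in tabular and linear mixture MDPs. When the transition kernel is the same at every step, a sample collected at one step is useful at all the others, and the regret can be both *variance-dependent* and *horizon-free*. For linear MDPs (Jin et al., 2020), each property has been achieved separately. Q. Zhao et al. (2026, Appendix D) ask whether both can be achieved together.

Our results are the following.

1. The square-root guarantee is impossible in linear MDPs. We prove a lower bound of $\Omega(d\sqrt{H\,\mathrm{Var}_K})$, even with known rewards in $[0,1/H]$ and a fixed initial state. Lower-order terms polynomial in $H$ do not circumvent it.
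2. A weaker dependence on the variance is possible. One algorithm, which does not know the variance, has horizon-free regret $\mathrm{poly}(d)\,\tilde O((K\,\mathrm{Var}_K)^{1/4}+K^{1/3})$. The algorithm is not computationally efficient.
3. The sign of the rewards matters. If rewards have both signs and only their net sum is bounded, a horizon-free algorithm cannot gain any power of the variance.

The first result answers the question in its usual form. The first two together place the best horizon-free exponent of $v$ in $[1/4,1/3]$. We do not determine its exact value. Table 1 compares the bounds.

**Table 1.** Regret bounds up to logarithmic factors. Transitions are homogeneous unless stated otherwise.

| Model | Regret | Source |
|---|---|---|
| Tabular | $\sqrt{SA\,\mathrm{Var}_K}+S^2A$ | Zhou et al. (2023) |
| Linear mixture | $d\sqrt{\mathrm{Var}_K}+d^2$ | H. Zhao et al. (2023) |
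| Linear, inhomogeneous | $d\sqrt{H\,\mathrm{Var}_K}$ (leading term) | Li and Sun (2024) |
| Linear | $d^{5.5}\sqrt K+d^{6.5}$ | Zhang et al. (2024) |
| Linear | $\mathrm{poly}(d)\big((K\,\mathrm{Var}_K)^{1/4}+K^{1/3}\big)$ | Theorem 1 |
| Linear | $d\sqrt{H\,\mathrm{Var}_K}$ **(lower bound)** | Theorem 2 |

**Related work.** Nearly optimal horizon-free regret for tabular MDPs is due to Zhang et al. (2021), and Zhou et al. (2026) also remove the logarithmic dependence on $H$. Wang et al. (2025) prove second-order horizon-free bounds that depend on the size of a model class. For linear MDPs that size grows with the state space. Chen et al. (2022) give a horizon-free bound for linear stochastic shortest path, where the optimal value function is stationary.

The closest work is Zhang et al. (2024), who give the first horizon-free bound for finite-horizon linear MDPs and, unlike us, allow unknown rewards. We use their total variation lemma and their plan of keeping all models that predict a class of value functions well. Our variance estimates use the technique of bounding a sum of variances by a range times a sum of gaps, which Dann et al. (2023) develop for rewards of mixed sign. Other borrowed tools are credited where they appear.

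## 2 Preliminaries

An MDP has finite state and action sets of arbitrary size, a horizon $H$, an initial state $s_{\rm init}$, a known reward function $r$ and an unknown kernel $P$. Neither $r$ nor $P$ depends on the step. We write $V_h^\pi$, $V_h^\star$ and $Q_h^\star$ for the usual value functions, which vanish at $h=H+1$. Let

$$\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a),\qquad \mathrm{sub}(\pi)=V_1^\star(s_{\rm init})-V_1^\pi(s_{\rm init})=\mathbb E^\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h).$$

**Assumption 1.** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ such that $r(s,a)=\phi(s,a)^\top\theta_r$ and $P_{s,a}(s')=\phi(s,a)^\top\mu(s')$. Moreover, $\|\theta_r\|_2\le\sqrt d$ and $\|\sum_{s'}\mu(s')f(s')\|_2\le\sqrt d\,\|f\|_\infty$ for every $f$.

**Assumption 2.** Rewards are non-negative, and $V_1^\star(s)\le1$ for every $s$.

Assumption 2 holds if rewards are non-negative and every trajectory collects at most one.

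### 2.1 Learning protocol

The learner plays $K$ episodes from $s_{\rm init}$ and observes the trajectories $(s_h^k,a_h^k)$. With $\mathbb V(p,f)$ denoting the variance of $f$ under $p$, the regret and the total variance are

$$\mathrm{Reg}_K=\mathbb E\sum_{k,h}\mathrm{gap}_h(s_h^k,a_h^k),\qquad \mathrm{Var}_K=\mathbb E\sum_{k,h}\mathbb V(P_{s_h^k,a_h^k},V_{h+1}^\star).$$

Earlier bounds are often stated with high probability in terms of the realized total variance. By Jensen's inequality they imply the corresponding bounds in expectation, so our lower bounds apply to that form too.

### 2.2 Notation

We write $x\lesssim y$ if $x\le (Cd\ln(2KH))^Cy$ for a universal constant $C$. The index $t=(j,i)$ refers to step $i$ of episode $j$, with state $s_t$, action $a_t$, next state $s_t'$, feature $\phi_t$ and transition law $P_t$. For an interval $I\subseteq[H]$, let

$$T(k,I)=\{(j,i):j<k,\ i\in I\},\qquad \sigma_{k,I}(f)^2=\sum_{t\in T(k,I)}\mathbb V(P_t,f).$$

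The map $\sigma_{k,I}$ is a seminorm. Let $c_\eta$ be the projection of $\mathbb R$ onto $[-\eta,\eta]$, and let $g_\eta=c_{2\eta}-c_\eta$.

## 3 An Algorithm for Non-negative Rewards

The algorithm keeps every model that passes a family of tests, and plays optimistically. The tests range over all intervals of steps, so the amount of sharing between steps can be chosen in the analysis.

Set $\varepsilon=1/(8KH)$. Let $\mathcal W$ be an $\varepsilon$-net of the Euclidean ball of radius $2\sqrt d$, of size at most $(1+4\sqrt d/\varepsilon)^d$. Let $\mathcal V$ consist of the functions $s\mapsto\max_a\phi(s,a)^\top w$ for $w\in\mathcal W$, truncated to $[0,1]$. With $\mathcal D$ the set of powers of two in $[1/K,1]$, the test functions are

$$\mathcal F=\mathcal V\cup\{c_\eta(V-V'),\ g_\eta(V-V') : V,V'\in\mathcal V,\ \eta\in\mathcal D\}.$$

> **Algorithm 1**
>
> **Initialize:** $\mathcal C_0$ is the set of kernels satisfying Assumptions 1 and 2, and $D=C_0d\ln(2dKH)$ for a large universal constant $C_0$.
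>
> **For** $k=1,\dots,K$:
>
> 1. Let $\mathcal C_k$ be the set of $\tilde P\in\mathcal C_{k-1}$ such that, for all intervals $I$, all $f\in\mathcal F$ and all $w\in\mathcal W$,
> $$\Big|\sum_{t\in T(k,I)}\mathrm{sgn}(\phi_t^\top w)\big(f(s_t')-\tilde P_tf\big)\Big|\le\sqrt{D\sum_{t\in T(k,I)}\big(f(s_t')-\tilde P_tf\big)^2}+D .$$
> 2. Choose $P^k\in\mathcal C_k$ with the largest optimal value at $s_{\rm init}$. Denote its optimal value functions by $V_h^k$.
> 3. Play a deterministic Markov policy $\pi_k$ that is optimal for $P^k$. If $\mathcal C_k$ is empty, play any such policy for any model.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathrm{Reg}_K\lesssim\min\Big\{(K\,\mathrm{Var}_K)^{1/4},\ \sqrt{H\,\mathrm{Var}_K}+H\Big\}+K^{1/3}.$$

The proof is in Appendix A.

*Proof sketch.* Split the steps into about $M$ blocks, within each of which $V_h^\star$ changes by at most $1/M$, and share samples inside each block. The error then depends on the variance of $V^\star_{h+1}$ at samples taken at other steps of its block, which $\mathrm{Var}_K$ does not measure.

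We bound this extra variance by comparing the MDP with copies whose deadline is shifted. Chaining over the shifts shows that it is about $1/M^2$ per episode, summed over all blocks (Lemma 9). Estimating the transitions on $V^\star$ therefore costs about $\sqrt{M(\mathrm{Var}_K+K/M^2)}+M$.

The difference $V^k-V^\star$ changes with $k$ and needs another argument. We cut it into slices by magnitude and estimate the slice of height $\eta$ on blocks of width $\eta/4$. That slice is non-zero only in episodes where the model is wrong by about $\eta$, and such episodes can be charged to the regret (Lemma 11). The total is $\sqrt{M\,\mathrm{Var}_K}+\sqrt{K/M}+M$, and we optimize over $M$. ∎

### 3.1 Lower bound

The factor $\sqrt H$ in the second branch of Theorem 1 is necessary. The proofs for this subsection are in Appendix B.

**Theorem 2.** There are universal constants $c,C>0$ such that the following holds. Let $H\ge4$, $d\ge C\ln^3H$, $K\ge d^2H^2$ and $0<v\le H^{-3}$. For every algorithm there is an MDP satisfying Assumption 1, with rewards in $[0,1/H]$, on which

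$$\mathrm{Reg}_K\ge c\,d\sqrt{HvK}\qquad\text{and}\qquad \mathrm{Var}_K\le vK+3\sqrt{vH}\,\mathrm{Reg}_K .$$

In particular, $\mathrm{Reg}_K=\Omega(d\sqrt{H\,\mathrm{Var}_K})$.

In the construction the learner draws coupons, and coupon $y$ is worth something only if it is drawn at step $y$. Under good play it appears with probability about $1/H^2$ at that step and about $1/H$ at every other step. An unknown parameter shifts all these probabilities by the same amount. The other steps together are thus only about as informative as step $y$ alone. Their noise does not enter $\mathrm{Var}_K$, because the coupon is worthless there.

**Corollary 3.** Fix $\alpha>1/3$, $\gamma<1/2$ and $\beta\ge0$. No algorithm guarantees

$$\mathrm{Reg}_K\lesssim(\mathrm{Var}_K/K)^\alpha\sqrt K+H^\beta K^\gamma \tag{1}$$

on all MDPs satisfying Assumptions 1 and 2. The same holds with $\mathrm{Var}_K$ replaced by the expected sum of the return variances of the played policies.

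The case $\alpha=1/2$ is the guarantee available in tabular and linear mixture MDPs.

## 4 Rewards of Mixed Sign

Non-negative rewards make $V_h^\star$ monotone in $h$, which forces it to change slowly. Without this property, small variance gives no polynomial gain.

**Theorem 4.** Replace Assumption 2 by the requirement that every sum of consecutive rewards along every trajectory lies in $[-1,1]$. For $H,d,K$ as in Theorem 2 and every algorithm, there is an instance with

$$\mathrm{Reg}_K\ge c\,d\sqrt K\qquad\text{and}\qquad\mathrm{Var}_K\le \frac K{8H}+5\,\mathrm{Reg}_K .$$

Consequently, (1) is unattainable on this class for every $\alpha>0$, $\gamma<1/2$ and $\beta\ge0$.

Appendix B proves this theorem first and obtains Theorem 2 by shifting and scaling the rewards.

## 5 Conclusions and Open Problems

In linear MDPs, time-homogeneity removes the polynomial dependence on $H$ from the worst-case regret, but not from the coefficient of $\sqrt{\mathrm{Var}_K}$. Horizon-free algorithms can still exploit small variance at a slower rate.

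It remains to find the exact exponent in $[1/4,1/3]$, to decide whether the $K^{1/3}$ term is needed, and to obtain Theorem 1 in polynomial time. Our lower bound also leaves open guarantees in terms of the largest return variance over all policies, which is much larger than $v$ in our instances.

## Appendix A. Upper Bound for Non-negative Rewards

Assume $K\ge8$, since the theorem is otherwise trivial.

We apply the concentration bounds (F1) and (F2) of Appendix C to a fixed finite list of sequences, and point out each use. Every sequence is specified by an episode, an interval, at most three points of $\mathcal W$ and at most two elements of $\mathcal D$. The logarithm of their number is $O(d\ln(2dKH))$. For large $C_0$, all these bounds therefore hold together with probability at least $1-1/(2K)$, with the logarithmic terms bounded by $D$.

The *good event* is that these bounds and Lemma 10 hold. Its probability is at least $1-1/K$. Throughout, $\mathbb E^\pi$ is over a fresh trajectory of the true MDP, with all data-dependent objects held fixed.

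### A.1 Optimism and estimation error

The first lemma is essentially the total variation lemma of Zhang et al. (2024).

**Lemma 5.** The optimal values of any model in $\mathcal C_0$ satisfy $0\le V_h-V_{h+1}\le\kappa_h:=d/(H+1-h)$. If the Bellman recursion is continued to $h\le0$, the increments there lie in $[0,\kappa_1]$.

*Proof.* Since $r\ge0$, induction gives $Q_h\ge Q_{h+1}$. Let $\delta_h=\|Q_h-Q_{h+1}\|_\infty$. Then $\delta_{h-1}\le\|V_h-V_{h+1}\|_\infty\le\delta_h$.

Among the features, choose a basis of their span with maximal volume, attained at pairs $(s^l,a^l)$. Every feature has coordinates in $[-1,1]$ in this basis. Since $Q_h-Q_{h+1}$ is linear and non-negative,

$$\delta_h\le\sum_l(Q_h-Q_{h+1})(s^l,a^l).$$

Summing gives $\sum_{h=1}^H\delta_h\le d$. Monotonicity of $\delta_h$ then gives $(H+1-h)\delta_h\le d$. ∎

**Blocks.** For $\Delta\le1/4$, partition $[H]$ greedily from the right into maximal intervals $I=[h_0,h_1]$ with $(h_1-h_0)\kappa_{h_1}\le\Delta$. Call this partition $\mathcal I_\Delta$, and let $I_\Delta(i)$ be the block containing $i$.

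From one block to the next, $H+1-h_1$ grows by a factor of at least $1+\Delta/d$. Hence $|\mathcal I_\Delta|\lesssim1/\Delta$. In every model,

$$0\le V_i-V_{i'}\le\Delta\qquad\text{for }h_0<i\le i'\le h_1+1. \tag{2}$$

Every optimal value function $V$ of a model in $\mathcal C_0$ is within $\varepsilon$ of an element of $\mathcal V$, which we denote by $\hat V$.

**Lemma 6.** On the good event, $P\in\mathcal C_k$ for all $k$. Moreover, for all $k$, $I$ and $f\in\mathcal F$,

$$\sum_{t\in T(k,I)}|(P_t^k-P_t)f|\lesssim\sigma_{k,I}(f)+1 .$$

*Proof.* Let $\xi_t=f(s_t')-P_tf$. Applying (F1) to $\mathrm{sgn}(\phi_t^\top w)\xi_t$ and (F2) to $\xi_t^2$ shows that $P$ passes every test. It also gives $\sum_t\xi_t^2\le2\sigma_{k,I}(f)^2+D$.

Write $e_t=(P_t^k-P_t)f=\phi_t^\top e$, where $\|e\|_2\le2\sqrt d$, and let $N=\sum_t|e_t|$. Take $w\in\mathcal W$ within $\varepsilon$ of $e$, so that $\mathrm{sgn}(\phi_t^\top w)e_t\ge|e_t|-2\varepsilon$. Both $P$ and $P^k$ pass the test $(I,f,w)$, so

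$$N\le\sqrt{D\textstyle\sum_t\xi_t^2}+\sqrt{D\textstyle\sum_t(\xi_t-e_t)^2}+2D+1 .$$

Use $\sum_t(\xi_t-e_t)^2\le2\sum_t\xi_t^2+4N$ and solve for $N$. ∎

To pass from observed features to new ones we use an $\ell_1$ potential argument, in the spirit of Liu et al. (2022). Let $Z_{k,I}$ be the Minkowski sum of the unit ball and the segments $[-\phi_t,\phi_t]$ for $t\in T(k,I)$. Let $\ell_{k,I}$ be the norm whose unit ball is $Z_{k,I}$. It decreases with $k$, and

$$|\phi^\top e|\le\ell_{k,I}(\phi)\Big(\|e\|_2+\sum_{t\in T(k,I)}|\phi_t^\top e|\Big). \tag{3}$$

**Lemma 7.** On the good event, for every interval $I$,

$$\sum_{k=1}^K\mathbb E^{\pi_k}\min\Big\{1,\sum_{h\in I}\ell_{k,I}(\phi(s_h,a_h))\Big\}\lesssim1 .$$

*Proof.* Adding $[-\phi,\phi]$ to a convex body increases its volume by $2\|\phi\|_2$ times the volume of its projection onto $\phi^\perp$. Chords of $Z_{k,I}$ parallel to $\phi$ have length at most $2\|\phi\|_2/\ell_{k,I}(\phi)$. So for any convex body containing $Z_{k,I}$, the increase is at least $\ell_{k,I}(\phi)\,\mathrm{vol}(Z_{k,I})$.

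With $x_k=\sum_{h\in I}\ell_{k,I}(\phi(s_h^k,a_h^k))$, this gives $\mathrm{vol}(Z_{k+1,I})\ge(1+x_k)\mathrm{vol}(Z_{k,I})$. The last body lies in a ball of radius $1+KH$, so $\sum_k\min\{1,x_k\}\le2d\ln(1+KH)$. Apply (F2). ∎

For $j\le k$, let $U_h^k=V_h^k-V_h^\star$ and

$$E(j,k)=\mathbb E^{\pi_j}\min\Big\{1,\sum_h\big|(P^k-P)_{s_h,a_h}V_{h+1}^k\big|\Big\},\qquad \mathcal E=\sum_{j=1}^K\max_{j\le k\le K}E(j,k).$$

Subtracting the two Bellman equations gives, for every $(s,a)$,

$$P_{s,a}U_{h+1}^k\le U_h^k(s)+\mathrm{gap}_h(s,a)+\big|(P^k-P)_{s,a}V_{h+1}^k\big|. \tag{4}$$

**Lemma 8.** On the good event, $\sum_k\mathrm{sub}(\pi_k)\le2\mathcal E$. Also, for every $k$,

$$\sum_{j<k}\mathbb E^{\pi_j}\max_h|U_h^k(s_h)|\lesssim1+\mathcal E .$$

*Proof.* Run $\pi_j$ and put $e_h=(P^j-P)_{s_h,a_h}V^j_{h+1}$. Let $\rho$ be the first $h$ with $\sum_{i\le h}|e_i|>1$, or $H+1$ if there is none. Then

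$$V_1^j(s_{\rm init})=\mathbb E^{\pi_j}\Big[\sum_{h<\rho}(r(s_h,a_h)+e_h)+V_\rho^j(s_\rho)\Big]\le V_1^{\pi_j}(s_{\rm init})+2E(j,j).$$

The sets $\mathcal C_k$ are nested and contain $P$. Hence, for $k\ge j$, we have $U_1^k(s_{\rm init})\ge0$ and

$$U_1^k(s_{\rm init})+\mathrm{sub}(\pi_j)\le2E(j,j). \tag{5}$$

This proves the first claim.

For the second, let $z_h$ be the sum of the last two terms of (4) along a trajectory of $\pi_j$. Put $\zeta=\mathbb E^{\pi_j}\min\{1,\sum_hz_h\}$, so that $\zeta\le\mathrm{sub}(\pi_j)+E(j,k)$. Redefine $\rho$ with $z_h$ in place of $|e_h|$. By (4),

$$X_h=U^k_{h\wedge\rho}(s_{h\wedge\rho})-\sum_{i<h\wedge\rho}z_i$$

is a supermartingale. It satisfies $|X_h|\le2$ and $\mathbb E^{\pi_j}|X_{H+1}|\le2\zeta$. Doob's inequality gives

$$\lambda\Pr[\max_h|X_h|\ge\lambda]\le U_1^k(s_{\rm init})+4\zeta .$$

Integrate over $\lambda\in[1/K,2]$ and use $\max_h|U_h^k(s_h)|\le\max_h|X_h|+\sum_{i<\rho}z_i+\mathbf 1\{\rho\le H\}$. This yields

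$$\mathbb E^{\pi_j}\max_h|U_h^k(s_h)|\le\frac1K+\big(U_1^k(s_{\rm init})+4\zeta\big)\ln(2K)+2\zeta .$$

Sum over $j$ and apply (5). ∎

### A.2 Variance at other steps

**Lemma 9.** For every policy $\pi$ and every $\Delta\le1/4$,

$$\mathbb E^\pi\sum_{i=1}^H\max_{h\in I_\Delta(i)}\mathbb V(P_{s_i,a_i},V_{h+1}^\star-V_{i+1}^\star)\le O(\ln^3(2H))\,\Delta\,(\Delta+\mathrm{sub}(\pi)).$$

*Proof.* Split $[H]$ into $O(\ln 2H)$ segments $[i_0,i_1]=\{i\in[H]:m\le H+1-i<2m\}$, where $m$ is a power of two. Fix one segment and set $J=\lfloor2m\Delta/d\rfloor\le m/2$.

If $i$ is in the segment and $h\in I_\Delta(i)$, then $|h-i|\le J$. We may therefore assume $J\ge1$. We have $i_1+J\le H$, and Lemma 5 gives

$$\|V_l^\star-V_{l+1}^\star\|_\infty\le\kappa:=2d/m\qquad\text{for all }l\le i_1+J,$$

including $l\le0$. Note that $J\kappa\le4\Delta$.

*Shifted gaps.* For $|j|\le J$, telescoping gives

$$\mathbb E^\pi\sum_{i=i_0}^{i_1}\mathrm{gap}_{i+j}(s_i,a_i)=\mathbb E^\pi\Big[V^\star_{i_0+j}(s_{i_0})-\sum_{i=i_0}^{i_1}r(s_i,a_i)-V^\star_{i_1+1+j}(s_{i_1+1})\Big]\le8\Delta+\mathrm{sub}(\pi).$$

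The inequality holds because the middle expression is within $2J\kappa$ of its value at $j=0$.

*Two shifts.* Let $[j,j']$ be contained in $[0,J]$ or in $[-J,0]$. Put $X_i=V^\star_{i+j}-V^\star_{i+j'}$ and $R=(j'-j)\kappa\le4\Delta$. Then $0\le X_i\le R$ and $X_i(s)-P_{s,a}X_{i+1}\le\mathrm{gap}_{i+j}(s,a)$. Therefore

$$\mathbb V(P_{s,a},X_{i+1})\le P_{s,a}X_{i+1}^2-X_i(s)^2+2R\,\mathrm{gap}_{i+j}(s,a).$$

Summing along the trajectory gives

$$\mathbb E^\pi\sum_{i=i_0}^{i_1}\mathbb V(P_{s_i,a_i},X_{i+1})\le(j'-j)\,\kappa\,(20\Delta+2\,\mathrm{sub}(\pi)). \tag{6}$$

*All shifts.* The bound (6) is linear in $j'-j$, so Rademacher–Menshov chaining applies. Let $\Lambda=1+\lfloor\log_2J\rfloor$. Every $[0,j]\subseteq[0,J]$ is a union of at most $\Lambda$ dyadic intervals with disjoint interiors.

By Cauchy–Schwarz, the largest variance over $0\le j\le J$ is at most $\Lambda$ times the sum of the variances attached to all dyadic subintervals of $[0,J]$. Their total length is at most $\Lambda J$. By (6), positive shifts contribute at most $4\Lambda^2\Delta(20\Delta+2\,\mathrm{sub}(\pi))$. Negative shifts are handled in the same way. Sum over the segments. ∎

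Define

$$B_\Delta=\sum_{I\in\mathcal I_\Delta}\max_{h\in I}\sigma_{K+1,I}(V_{h+1}^\star)^2,\qquad\Gamma=\sum_{k,h}\mathrm{gap}_h(s_h^k,a_h^k).$$

Then $\mathbb E\Gamma=\mathrm{Reg}_K$, and Lemma 9 gives

$$\mathbb EB_\Delta\lesssim\mathrm{Var}_K+K\Delta^2+\Delta\,\mathrm{Reg}_K. \tag{7}$$

**Lemma 10.** With probability at least $1-1/(2K)$, the following holds in every episode, for all $\Delta$ with $4\Delta\in\mathcal D$, all $I=[h_0,h_1]\in\mathcal I_\Delta$ and all $h\in I$:

$$\sum_{h_0<i\le h_1}\mathrm{gap}_h(s_i,a_i)\le2\sum_{h_0<i\le h_1}\mathrm{gap}_i(s_i,a_i)+O(\Delta\ln(KH)).$$

*Proof.* For $h_0<i\le h_1+1$, let $X_i=3\Delta+(V_{h+1}^\star-V_i^\star)(s_i)$. By (2), $X_i\in[2\Delta,4\Delta]$. Let $\bar X_i$ be the conditional mean of $X_{i+1}$ given the history up to $a_i$. The Bellman equations give

$$X_i-\bar X_i\ge\mathrm{gap}_h(s_i,a_i)-\kappa_h-\mathrm{gap}_i(s_i,a_i).$$

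Since $\ln(x/y)\ge(x-y)/x$,

$$\ln\frac{X_i}{\bar X_i}\ge\frac{\mathrm{gap}_h(s_i,a_i)}{4\Delta}-\frac{\kappa_h+\mathrm{gap}_i(s_i,a_i)}{2\Delta}.$$

The process $X_l\prod_{h_0<i<l}(X_i/\bar X_i)$ is a positive martingale, so $\mathbb E\prod_{h_0<i\le h_1}(X_i/\bar X_i)\le2$. The claim follows from Markov's inequality, a union bound and $(h_1-h_0)\kappa_h\le\Delta$. ∎

**Lemma 11.** Let $4\Delta\in\mathcal D$, $I\in\mathcal I_\Delta$, $h\in I$ and $k\le K$. Put $U=\hat V_{h+1}^k-\hat V_{h+1}^\star$ and

$$\Xi_\Delta=1+\mathcal E+\Gamma+\sqrt{B_\Delta}+\sqrt{K\Delta}.$$

On the good event:

- (a) $\sigma_{k,I}(c_\eta(U))^2\lesssim1+\eta(K\Delta+\Xi_\Delta)$ for every $\eta\in\mathcal D$.
- (b) $\sigma_{k,I}(g_\eta(U))^2\lesssim1+\eta\,\Xi_\Delta$ for $\eta=4\Delta$.

*Proof.* Write $I=[h_0,h_1]$ and $\sigma=\sigma_{k,I}$. Let $(g,\tau)=(c_\eta,0)$ in case (a) and $(g,\tau)=(g_\eta,\eta)$ in case (b). In both cases $g$ is non-decreasing and 1-Lipschitz, is bounded by $\eta$ in absolute value, and vanishes on $[-\tau,\tau]$. Put $Y=g(U)$.

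*Step 1: active episodes.* For $j<k$, let $y_j=\max_{h_0<i\le h_1+1}|U(s_i^j)|$. Call episode $j$ *active* if $y_j>\tau$.

By (2), $\|U-U_i^k\|_\infty\le\Delta+2\varepsilon\le2\Delta$ for $h_0<i\le h_1+1$. Applying (F2) to $(y_j-2\Delta)_+$ and then Lemma 8 gives

$$\sum_{j<k}(y_j-2\Delta)_+\le2\sum_{j<k}\mathbb E^{\pi_j}\max_i|U_i^k(s_i)|+D\lesssim1+\mathcal E .$$

Let $A=\sum_{j\text{ active}}(y_j+\Delta)$. In case (b), an active episode has $y_j>4\Delta$, so $y_j+\Delta\le3(y_j-2\Delta)$. Hence

$$A\lesssim1+\mathcal E+K\Delta\ \text{ in case (a)},\qquad A\lesssim1+\mathcal E\ \text{ in case (b)}. \tag{8}$$

*Step 2: quadratic variation.* A variance is at most the second moment about any predictable value. So (F2) gives $\sigma(Y)^2\le2\sum_{j<k}\mathrm{QV}_j+D$, where

$$\mathrm{QV}_j=Y(s^j_{h_0+1})^2+\sum_{h_0<i\le h_1}\big(Y(s^j_{i+1})-Y(s^j_i)\big)^2 .$$

Inactive episodes have $\mathrm{QV}_j=0$. In an active episode, let $i_*$ be the first index above $h_0$ with $|U(s^j_{i_*})|>\tau$. The terms up to the arrival at $s^j_{i_*}$ sum to $Y(s^j_{i_*})^2\le\eta y_j$.

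For the remaining terms, let $\Psi$ be an antiderivative of $g-\eta$. It is convex and $2\eta$-Lipschitz, and its derivative is 1-Lipschitz. Therefore

$$\tfrac12(g(x')-g(x))^2\le\Psi(x')-\Psi(x)+(\eta-g(x))(x'-x).$$

Set $\omega_t=(\eta-Y(s_t))/(2\eta)$ at steps $i\ge i_*$ of active episodes, and $\omega_t=0$ elsewhere. For fixed $U$, these weights are predictable and lie in $[0,1]$. Telescoping $\Psi$ gives

$$\sum_{j<k}\mathrm{QV}_j\le9\eta A+4\eta\sum_{t\in T(k,I)}\omega_t\big(U(s_t')-U(s_t)\big). \tag{9}$$

*Step 3: drift.* By (F1), $\sum_t\omega_t(U(s_t')-P_tU)\lesssim\sigma(U)+1$. By (4) and Lemma 5,

$$P_tU-U(s_t)\le\mathrm{gap}_h(s_t,a_t)+\kappa_h+\big|(P_t^k-P_t)\hat V^k_{h+1}\big|+6\varepsilon .$$

The weights vanish in inactive episodes and at step $h_0$. By Lemma 10, the first two terms therefore contribute $\lesssim\Gamma+A$ to the weighted sum. By Lemma 6, the last two contribute

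$$\lesssim\sigma(\hat V_{h+1}^k)+1\lesssim\sigma(U)+\sqrt{B_\Delta}+1 .$$

Substituting into (9),

$$\sigma(Y)^2\lesssim1+\eta\big(A+\Gamma+\sqrt{B_\Delta}+\sigma(U)\big). \tag{10}$$

*Step 4: solving.* Take $g=c_1$, so that $Y=U$. Then (8) and (10) give $\sigma(U)^2\lesssim K\Delta+\Xi_\Delta+\sigma(U)$, and hence $\sigma(U)\lesssim\Xi_\Delta$. Substituting this and (8) into (10) proves both claims. ∎

### A.3 Proof of Theorem 1

Let $M\in[2,K]$ be a power of two. With $U$ as in Lemma 11,

$$\hat V_{h+1}^k=\hat V_{h+1}^\star+c_{1/M}(U)+\sum_{\eta\in\mathcal D\cap[1/M,\,1/2]}g_\eta(U).$$

Assign a partition of $[H]$ to each piece. The first gets a partition $\mathcal J$ chosen below, the second gets $\mathcal I_{1/4}$, and $g_\eta(U)$ gets $\mathcal I_{\eta/4}$.

Fix one piece, denoted by $f_{k,h}$, and a block $I$ of its partition. By (3) and Lemma 6, for all $j\le k$ and $h\in I$,

$$|(P^k-P)_{s,a}f_{k,h}|\le\beta_I\,\ell_{j,I}(\phi(s,a)),\qquad\text{where }1\le\beta_I\lesssim1+\max_{k,\ h\in I}\sigma_{k,I}(f_{k,h}).$$

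The map $x\mapsto\min\{1,x\}$ is subadditive, and $\min\{1,\beta_Ix\}\le\beta_I\min\{1,x\}$. By Lemma 7, this piece and block contribute $\lesssim\beta_I$ to $\mathcal E$. Replacing $V^k$ by $\hat V^k$ contributes at most one in total.

Let $S=\sum_{I\in\mathcal J}(1+\max_{h\in I}\sigma_{K+1,I}(V^\star_{h+1}))$. Lemma 11 and $|\mathcal I_\Delta|\lesssim1/\Delta$ give, on the good event,

$$\mathcal E\lesssim S+M+\sqrt{\frac{K+\Xi_{1/4}}M}+\sum_{\eta\in\mathcal D\cap[1/M,\,1/2]}\sqrt{\frac{\Xi_{\eta/4}}\eta}. \tag{11}$$

Put $x=1+\mathbb E[\mathcal E\,\mathbf 1_{\rm good}]\le K+1$ and $W=\mathrm{Var}_K$. Lemma 8 gives $\mathrm{Reg}_K\le2x$. Also $W\le2K$, because telescoping the squares of $V^\star$ bounds the expected variance of an episode by $2\,\mathbb E\sum_h(V_h^\star(s_h)-P_{s_h,a_h}V_{h+1}^\star)\le2$.

By (7), $\mathbb E[\Xi_\Delta\mathbf 1_{\rm good}]\lesssim x+\sqrt W+\sqrt{K\Delta}$. Taking expectations in (11) and using Jensen's inequality,

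$$x\lesssim\mathbb ES+M+\sqrt{K/M}+\sqrt{M(x+\sqrt W)}+(KM)^{1/4}.$$

We have $(KM)^{1/4}\le M+\sqrt{K/M}$ and $\sqrt{M\sqrt W}\le M+\sqrt W$. Solving for $x$ gives

$$x\lesssim\mathbb ES+M+\sqrt{K/M}+\sqrt W. \tag{12}$$

First take $\mathcal J=\mathcal I_{1/(4M)}$. Cauchy–Schwarz and (7) give $\mathbb ES\lesssim M+\sqrt{MW+K/M+x}$, so

$$x\lesssim M+\sqrt{MW}+\sqrt{K/M}.$$

Choosing $M$ within a constant factor of $\min\{\sqrt{K/W},K^{1/3}\}$ yields $x\lesssim(KW)^{1/4}+K^{1/3}$.

Next let $\mathcal J$ consist of singletons. Then $\mathbb ES\le H+\sqrt{HW}$, and (12) with $M$ of order $K^{1/3}$ gives the second branch. ∎

## Appendix B. Lower Bounds

We build the instances of Theorem 4 first. The learner may be randomized and history-dependent. Cycles of prime length serve as a small clock. This is a classical device, used for finite-horizon MDPs by Chatterjee and Ibsen-Jensen (2012), among others. The testing step is the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

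### B.1 The instances

Let $L=4\lceil\log_2H\rceil$, let $p_1,\dots,p_L$ be the first $L$ primes, and let $\Sigma=\sum_ip_i$. Chebyshev's bound gives $\Sigma=O(\ln^3H)$. Define

$$\mathrm{dist}(y,z)=\frac1L\,\#\{i:p_i\nmid y-z\}.$$

An integer in $[1,H]$ has at most $\log_2H$ prime divisors. Hence $\mathrm{dist}(y,z)\ge3/4$ for distinct $y,z\in[H]$.

Set $n=d-3\Sigma-2$, which is at least $d/2$ when $C$ is large. Let

$$b=\frac1{8H},\qquad q=\frac1{8H^2},\qquad\epsilon=\frac1{80H\sqrt K}.$$

Since $K\ge d^2H^2$, we have $n\epsilon\le q/2$. An instance is indexed by $\theta=(\theta_1,\dots,\theta_{H-2})$, with each $\theta_y\in\{\pm1\}^n$. Let $u_i(x)=0$ if $p_i\mid x$, and $u_i(x)=-1$ otherwise.

The states and actions are as follows, with $i\in[L]$ and $x$ taken modulo $p_i$.

- The state $\mathsf{cyc}(i,x)$ pays $u_i(x+1)-u_i(x)$ and moves to $\mathsf{cyc}(i,x+1)$.
- For $\nu\in\{0,\frac12\}$, the state $\mathsf{ent}(i,x,\nu)$ pays $\nu+u_i(x)$ and moves to $\mathsf{cyc}(i,x)$.
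- The initial state is a *hub*, and there is a *coupon* state for each $y\in[H-2]$. At all of these, the learner may *draw* with any $(z,a)\in[H]\times\{\pm1\}^n$. A draw pays zero. It moves to each $\mathsf{ent}(i,z+1-H,0)$ with probability $b/L$, to coupon $y$ with probability
$$q_y(z,a)=q+b\,\mathrm{dist}(z,y)+\epsilon\langle a,\theta_y\rangle,$$
and to the hub with the remaining probability, which is at least $1/2$.
- At coupon $y$, the learner may instead *redeem*. This pays zero and moves to $\mathsf{ent}(i,y+2-H,\frac12)$ with $i$ uniform.

Actions can be duplicated to make the action sets equal. The rewards telescope, so every sum of consecutive rewards lies in $[-1,1]$.

**Linearity.** The transition law of a draw is linear in the vector formed by $1$, $a$ and the indicators of the residues of $z$ modulo each $p_i$. This uses $1+n+\Sigma$ coordinates. Every other action has a known transition law supported on a fixed set of $2\Sigma$ states, and we use that law as its feature in separate coordinates. One more coordinate holds the reward. The total is $d$, and the features do not depend on $\theta$.

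By John's theorem, after a linear change of coordinates the symmetric convex hull of the features lies in the unit ball and contains the ball of radius $1/\sqrt d$ of their span. Any $w$ in that span with $\max_{s,a}|\phi(s,a)^\top w|\le1$ then has $\|w\|_2\le\sqrt d$. Projecting $\mu$ and $\theta_r$ onto the span gives Assumption 1.

### B.2 Values and variances

**Lemma 12.** Every instance has the following properties.

- (a) For $h\le H-2$, a draw $(z,a)$ has gap at least $\frac b2\mathrm{dist}(z,h)+\frac\epsilon2\,\#\{j:a_j\ne\theta_{h,j}\}$.
- (b) Redeeming coupon $y$ at a step $h\le H-1$ with $h\ne y+1$ has gap at least $1/4$.
- (c) For all $h,s,a$, we have $\mathbb V(P_{s,a},V_{h+1}^\star)\le q+5\,\mathrm{gap}_h(s,a)$.

*Proof.* Telescoping gives $V_h^\star(\mathsf{ent}(i,x,\nu))=\nu+u_i(x+H-h)$ for $h\le H$. So redeeming coupon $y$ is worth $\frac12-\mathrm{dist}(y+1,h)$ at a step $h\le H-1$, and $0$ at step $H$.

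Let $w_h$ be the optimal value of the hub, so that $w_H=0$. We show by backward induction that $0\le w_h\le(H-h)q$. Assume this for $h+1$. At step $h+1$, coupon $h$ (if it exists) then has value $1/2$, and every other coupon has value $w_{h+1}$. With the convention $q_{H-1}=0$, a draw at step $h\le H-1$ is worth

$$(1-b)w_{h+1}-b\,\mathrm{dist}(z,h)+q_h(z,a)\big(\tfrac12-w_{h+1}\big).$$

The total coefficient of $\mathrm{dist}(z,h)$ is at most $-b/2$, and $\frac12-w_{h+1}\ge\frac14$. Thus a best draw has $z=h$ and, for $h\le H-2$, $a=\theta_h$. This gives $0\le w_h\le w_{h+1}+q$ and completes the induction. Parts (a) and (b) follow. The bound $\mathrm{gap}_h\ge\frac b2\mathrm{dist}(z,h)$ also holds at $h=H-1$.

For (c), bound the variance of a draw at step $h\le H-1$ by the second moment about $w_{h+1}$. This is at most

$$\tfrac14q_h(z,a)+2b\,\mathrm{dist}(z,h)+2bw_{h+1}^2\le q+\tfrac94b\,\mathrm{dist}(z,h)\le q+5\,\mathrm{gap}_h .$$

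A redemption covered by (b) has variance at most $1/4$, which is at most its gap. All remaining cases have variance zero. ∎

### B.3 Proof of Theorem 4

Summing Lemma 12(c) over all steps gives the stated bound on $\mathrm{Var}_K$.

If some instance has $\mathrm{Reg}_K\ge K/16$, the regret bound follows from $\sqrt K\ge d$. So assume that none does.

*The learner draws often.* An episode can fail to draw at step $y\le H-2$ in only two ways.

- A draw at some step $h<y$ leads to an entry state or to coupon $h$. This has probability at most $H(2b+\frac32q)\le\frac12$.
- The learner makes a redemption covered by Lemma 12(b). The expected number of these over all episodes is at most $K/4$.

In every instance, the expected number of draws at step $y$ is therefore at least $K/4$.

*Neighboring instances are close.* Let $\theta'$ differ from $\theta$ only in coordinate $(y,j)$. For each draw, this changes the probabilities of coupon $y$ and of the hub by $2\epsilon$, and changes nothing else.

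The probability of coupon $y$ is at least $q/2$ if $z=y$, and at least $3b/4$ otherwise. Bounding KL divergence by $\chi^2$ divergence, one draw contributes at most

$$4\epsilon^2\big(16H^2\,\mathbf 1\{z=y\}+12H\big).$$

Let $N_y$ count all draws with $z=y$. By the chain rule, the laws of the whole interaction satisfy

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le4\epsilon^2H^2\big(16\,\mathbb E_\theta N_y+12K\big).$$

Since $\sum_yN_y\le KH$, the average of $\mathbb E_\theta N_y$ over $y\in[H-2]$ is at most $2K$. The average divergence over $(\theta,y,j)$ is thus at most $176/80^2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$.

*Errors.* Let $T^{+}_{y,j}$ and $T^-_{y,j}$ count the draws at step $y$ with $a_j=1$ and $a_j=-1$. Both lie in $[0,K]$, so

$$\mathbb E_\theta T_{y,j}^{-\theta_{y,j}}+\mathbb E_{\theta'}T_{y,j}^{-\theta'_{y,j}}\ge\frac K4-K\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'}).$$

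The average of $\mathbb E_\theta T_{y,j}^{-\theta_{y,j}}$ over $(\theta,y,j)$ is therefore at least $K/16$. By Lemma 12(a), some instance has

$$\mathrm{Reg}_K\ge\frac\epsilon2\,(H-2)\,n\,\frac K{16}=\Omega(d\sqrt K).$$

The statement about (1) is proved in Section B.5. ∎

### B.4 Proof of Theorem 2

Replace every reward $r$ by $\lambda(1+r)$, where $\lambda=\frac12\sqrt{vH}\le\frac1{2H}$. The new rewards lie in $[0,1/H]$, and Assumption 1 holds as before. Gaps are multiplied by $\lambda$ and variances by $\lambda^2$. Hence some instance has

$$\mathrm{Reg}_K=\Omega(d\sqrt{HvK}),\qquad \mathrm{Var}_K\le\frac{vK}{32}+\frac52\sqrt{vH}\,\mathrm{Reg}_K .$$

Since $dH\le\sqrt K$,

$$d^2H\,\mathrm{Var}_K\le d^2HvK+3d\sqrt{HvK}\,\mathrm{Reg}_K=O(\mathrm{Reg}_K^2).\qquad∎$$

### B.5 Proof of Corollary 3

Suppose that (1) holds. Take $d=\lceil C\ln^3H\rceil$, $v=H^{-3}$ and $K=H^m$, where the integer $m\ge8$ satisfies $\beta+m\gamma\le m/2-2$. Let $H\to\infty$. The factors hidden in $\lesssim$ are then polylogarithmic in $H$.

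On the instance from Theorem 2, $\mathrm{Var}_K=O(vK+\mathrm{Reg}_K)=O(K)$. So (1) gives $\mathrm{Reg}_K\lesssim\sqrt K$, which in turn gives $\mathrm{Var}_K/K=O(H^{-3})$. Applying (1) again,

$$\mathrm{Reg}_K\lesssim(H^{-3\alpha}+H^{-2})\sqrt K .$$

For $\alpha>1/3$, this contradicts $\mathrm{Reg}_K=\Omega(\sqrt K/H)$.

For the statement about return variances, write $\mathrm{gap}_h$ for $\mathrm{gap}_h(s_h,a_h)$. The return of a policy $\pi$ equals

$$V_1^\star(s_{\rm init})-\sum_h\mathrm{gap}_h+\sum_h\big(V_{h+1}^\star(s_{h+1})-P_{s_h,a_h}V_{h+1}^\star\big).$$

The conditional expectation of the remaining gaps is always at most one, so $\mathbb E^\pi(\sum_h\mathrm{gap}_h)^2\le2\,\mathrm{sub}(\pi)$. The expected sum of the return variances is therefore at most $2\,\mathrm{Var}_K+4\,\mathrm{Reg}_K=O(vK+\mathrm{Reg}_K)$. This is the only property of the variance used above.

Finally, on the instances of Theorem 4 the same two steps give $\mathrm{Var}_K/K=O(1/H)$ and then $\mathrm{Reg}_K\lesssim(H^{-\alpha}+H^{-2})\sqrt K$. For every $\alpha>0$, this contradicts $\mathrm{Reg}_K=\Omega(\sqrt K)$. ∎
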